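# A short proof of a corrected error expansion for time-varying parameters under seasonal restrictions

Claude

*Autonomous unpublished manuscript*

**Summary**

Orbe, Ferreira and Rodríguez-Póo expand the average squared bias and variance of a kernel estimator of time-varying coefficients with a seasonal penalty. Their theorem is false as printed. We give a short proof of a corrected version, for strongly mixing data and the original range of control parameters, under one additional moment condition. For independent and identically distributed data this condition holds whenever the mean average squared error is finite at a single sample size. For dependent data it is a real strengthening, and it cannot simply be omitted. The corrections concern a cross term, the ends of the sample, serially correlated errors and very narrow windows, and an example shows that each is needed. The only result we import is Davydov's covariance inequality.

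**Keywords:** Nonparametric regression, Time varying coefficients, Seasonality, Strong mixing, Negative moments

## 1 Introduction

Kernel estimation of regression coefficients that drift smoothly over time goes back to Robinson (1989). The model is

$$y_t=\beta_t^Tx_t+u_t,\qquad t=1,\dots,n,\tag{1}$$

with $x_t,\beta_t\in\mathbb R^p$ and identically distributed errors of mean zero and variance $\sigma^2<\infty$. Orbe, Ferreira and Rodríguez-Póo (2000) added a seasonal penalty in the univariate case. Their working paper on general $p$, called OFR below, has as its main result (Theorem 1) an expansion of the mean average squared error. All our references are to that text; we have not had access to the journal version of 2005.

The difficulty is to take expectations through the inverse of a random matrix of order $np$. OFR replace the error by a surrogate without this inverse and expand the surrogate entry by entry for independent data. They return to the true error through a strong law and a theorem of Vieu (1991). They then compare the mixing and independent cases using Hart and Vieu (1990). We know of no other route to the penalized expansion. Without the penalty, Cai (2007) and Kristensen and Lee (2019) obtain pointwise limit distributions, but these do not give the moments of the estimator.

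The printed theorem cannot be proved, because there are counterexamples (Section 4). We prove a corrected statement, under an additional moment condition, in one pass for independent and dependent data. The argument rests on three observations.

1. The penalty links only dates in the same season. In the asymptotic scheme of OFR a season contains a bounded number of dates, so the large system splits into systems of bounded order.
2. The inverse of a local design matrix is dominated by an ordinary average, by the inequality between harmonic and arithmetic means. One variance bound therefore controls both the matrix and its inverse.
3. The right side of the normal equations can be bounded by the design matrix itself, so second moments of these averages suffice.

The reduction to blocks of fixed length by convexity, used in the second observation, comes from work on negative moments in autoregression; see Findley and Wei (2002) and Ing and Wei (2003). Here we use the variance of the dominating average as well as its size. The role of negative moments in the risk of least squares is studied by Mourtada (2022). Two of our corrections reflect known phenomena: the boundary effect (Gasser and Müller, 1979) and the long-run variance (Cai, 2007).

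Section 2 defines the estimator, Section 3 states the results and Section 4 gives the counterexamples. The proofs are in the Appendix.

## 2 The constrained nonparametric estimator

We keep the numbering of the assumptions in OFR. The Euclidean norm is $|\cdot|$, the operator norm is $\|\cdot\|$, and $\preceq$ is the order on symmetric matrices.

**(A.1)** (Smoothness) $\beta_t=\beta(t/n)$, where $\beta(\cdot)$ has components in $C^2[0,1]$.

**(A.2)** (Seasonality) The seasonal lag $s=s_n$ is such that $n/s$ is bounded.

OFR take $s/n$ constant. They also place bounds on the seasonal differences of the coefficients, which we do not need.

**(A.3)** $K$ is a continuous symmetric probability density that vanishes outside $[-1,1]$.

This is how we read their kernel condition. Continuity follows from their integrable Fourier transform, and nonnegativity from their use of square roots of the weights. Symmetry is the usual convention for a second order kernel.

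Put $N=nh$ and $K_{rt}=N^{-1}K((r-t)/N)$. Given $\lambda_1,\dots,\lambda_p\ge0$, the estimator $\widehat\beta_\lambda$ minimizes, over $v=(v_1^T\dots v_n^T)^T$,

$$\sum_{r=1}^n\sum_{t=1}^nK_{rt}(y_t-v_r^Tx_t)^2+v^TA_\lambda v,\qquad v^TA_\lambda v=\sum_{j=1}^p\lambda_j\sum_{t=s+1}^n(v_{jt}-v_{j,t-s})^2.\tag{2}$$

Here $A_\lambda$ is symmetric and $0\preceq A_\lambda\preceq4\ell I$, where $\ell=\sum_j\lambda_j$. Define

$$G_r=\sum_tK_{rt}x_tx_t^T,\qquad b_r=\sum_tK_{rt}x_tx_t^T(\beta_t-\beta_r),\qquad \xi_r=\sum_tK_{rt}x_tu_t .$$

**(A.4)** Each $G_r$ is almost surely invertible.

Let $G=\operatorname{diag}(G_1,\dots,G_n)$, and stack the $\beta_r$, $b_r$ and $\xi_r$ into vectors $\beta$, $b$ and $\xi$. The normal equations give

$$\widehat\beta_\lambda-\beta=(G+A_\lambda)^{-1}(b-A_\lambda\beta+\xi).\tag{3}$$

A *season* is a residue class modulo $s$ in $\{1,\dots,n\}$. Neither $G$ nor $A_\lambda$ links different seasons. Thus (3) holds on each season separately, as a system of bounded order, at most $p\lceil n/s\rceil$.

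## 3 Asymptotic Results

The error measure is $MASE(\widehat\beta_\lambda)=(np)^{-1}E|\widehat\beta_\lambda-\beta|^2$. It is the sum of

$$S^2(\widehat\beta_\lambda)=(np)^{-1}|E\widehat\beta_\lambda-\beta|^2\quad\text{and}\quad V(\widehat\beta_\lambda)=(np)^{-1}E|\widehat\beta_\lambda-E\widehat\beta_\lambda|^2 .$$

These expectations are unconditional. The stochastic assumptions of OFR are as follows.

**(A.5)** The sequences $\{x_t\}$ and $\{u_t\}$ are independent of each other, and $\{(u_t,x_t)\}$ is strongly mixing with coefficients $\alpha(j)$.

**(A.6)** The regressors have finite fourth moments, and $E(x_tx_t^T)=M$ is positive definite and does not depend on $t$.

**(A.7)** $\sum_{j\le n}j\alpha(j)=o(n^{4/5})$.

These do not even make $MASE$ finite, so we add a moment condition. For a fixed integer $\nu$ let

$$z_t=\big\|(x_tx_t^T+\dots+x_{t+\nu-1}x_{t+\nu-1}^T)^{-1}\big\|,$$

with $z_t=\infty$ if the matrix is singular.

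**(M)** For some $\nu\geq1$ and $q\in[2,\infty]$, the sequences $u_t$, $|x_t|^2$ and $z_t$ are bounded in $L^q$, and $\sum_j\alpha(j)^{1-2/q}<\infty$ (with $0^0=0$).

Since $\alpha$ is nonincreasing, (A.7) gives $\alpha(j)=o(j^{-6/5})$. So under (A.7) the series in (M) converges for every $q>12$, and (A.7) has no other role. For independent or finitely dependent data the series converges with $q=2$. Stationarity is not assumed.

As in OFR, put $\mathcal M=I_n\otimes M$, $\mathcal M_\lambda=(\mathcal M+A_\lambda)^{-1}$, $c_k=\int K^2$ and $d_k=\int\tau^2K(\tau)d\tau$. The vector $\mathcal S$ has blocks $\mathcal S_r=M\beta''(r/n)$. We also need

$$\Omega_n=\operatorname{Var}\Big(n^{-1/2}\sum_{t=1}^nx_tu_t\Big),\qquad B=\frac{|\beta'(0)|^2+|\beta'(1)|^2}{p}\int_0^1\left(\frac{\int_{-w}^1\tau K(\tau)d\tau}{\int_{-w}^1K(\tau)d\tau}\right)^2dw .$$

The last integral is positive, so $B=0$ exactly when $\beta'(0)=\beta'(1)=0$. Finally, let $a=\ell+h^2$ and $\delta=a+(Bh^3)^{1/2}$.

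**Theorem 1** *Assume (1), (A.1) to (A.6) and (M). Let $h\to0$, $\lambda\to0$ and $nh\to\infty$. Then*

$$\begin{aligned}S^2(\widehat\beta_\lambda)={}&\frac{d_k^2h^4}{4np}\mathcal S^T\mathcal M_\lambda^2\mathcal S+\frac1{np}\beta^TA_\lambda\mathcal M_\lambda^2A_\lambda\beta-\frac{d_kh^2}{np}\beta^TA_\lambda\mathcal M_\lambda^2\mathcal S\\&+Bh^3+o(\delta^2)+O(\delta n^{-1}+n^{-2}),\end{aligned}\tag{4}$$

$$V(\widehat\beta_\lambda)=\frac{c_k}{nh}\frac1{np}\operatorname{tr}\mathcal M_\lambda(I_n\otimes\Omega_n)\mathcal M_\lambda+o((nh)^{-1})=O((nh)^{-1}).\tag{5}$$

*The last term of (4) can be omitted if $na\to\infty$. It can also be omitted if the regressors are reversible, meaning that $(x_t,\dots,x_{t'})$ and $(x_{t'},\dots,x_t)$ have the same law for all $t<t'$.*

Independent and identically distributed (i.i.d.) regressors are reversible. In every case the last term of (4) is $o((nh)^{-1})$, so it never affects the expansion of $MASE$.

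The first corollary recovers the formulas and remainders of OFR, except that their cross-term coefficient $d_kh^2/2$ becomes $-d_kh^2$. The second shows when their rate holds.

**Corollary 1** *Under the assumptions of Theorem 1:*

*(i) If $\beta'(0)=\beta'(1)=0$, and either $na\to\infty$ or the regressors are reversible, then $S^2(\widehat\beta_\lambda)$ equals the first line of (4) plus $o((\sum_j\lambda_j+h^2)^2)$. In particular it is $O((\sum_j\lambda_j+h^2)^2)$.*

*(ii) If the errors are uncorrelated, then*

$$V(\widehat\beta_\lambda)=\frac{\sigma^2c_k}{nh}\frac1{np}\operatorname{tr}\mathcal M_\lambda\mathcal M\mathcal M_\lambda+o((nh)^{-1}).$$

**Corollary 2** *Under the assumptions of Theorem 1, let $h\asymp n^{-1/5}$ and $\lambda_j=O(n^{-2/5})$ for each $j$. Then $MASE(\widehat\beta_\lambda)=O(n^{-4/5})$ if and only if $\beta'(0)=\beta'(1)=0$.*

For i.i.d. data, condition (M) excludes only cases in which there is no finite error to expand.

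**Proposition 1** *Assume (1) and (A.1) to (A.6), with $(u_t,x_t)$ i.i.d. and $\sigma^2>0$. If $MASE(\widehat\beta_\lambda)$ is finite for one choice of $(n,h,\lambda)$, then (M) holds with $q=2$.*

For dependent data we do not claim that (M) is the weakest possible condition.

## 4 The need for the corrections

OFR assert, under (A.1) to (A.7) alone, the two conclusions of Corollary 1 with cross-term coefficient $d_kh^2/2$. Each example below satisfies their assumptions and contradicts that assertion. None is used in the proofs. We take $p=1$ and, unless stated otherwise, $x_t=1$, i.i.d. standard normal errors, $\lambda=0$ and $h=n^{-1/5}$.

**Ends of the sample.** For $\beta(\tau)=\tau$, (4) gives $S^2\sim Bh^3$ with $B>0$. This is not $O(h^4)$.

**Cross term.** Take $\beta(\tau)=\cos\pi\tau$, $s=n/2$ and $\lambda=h^2$. Then $B=0$, $\mathcal S=-\pi^2\beta$ and

$$n^{-1}\beta^TA_\lambda\mathcal M_\lambda^2\mathcal S\sim-\pi^2h^2\int_0^{1/2}(\cos\pi\tau+\sin\pi\tau)^2d\tau .$$

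The printed coefficient therefore produces an error of exact order $h^4$.

**Correlated errors.** Let $u_t=(\varepsilon_t+\varepsilon_{t-1})/\sqrt2$ with $\varepsilon_t$ i.i.d. standard normal. Then $\sigma^2=1$ and $\Omega_n\to2$, so $V$ is asymptotically twice the printed value.

**Narrow windows.** Let $N=n^{1/5}$ and $x_t=(1+\omega_t\varepsilon_t)^{1/2}$, where the $\varepsilon_t$ are independent fair signs and $\omega_t^2=(1+\sin t^{4/5})/8$. Choose $\beta$ with $B=0$ and $\beta(\tau)=\tau$ on $[1/3,4/5]$. For $n/2\le r\le3n/4$ we have $Eb_r=0$ and $EG_r\to1$. Expand $1/G_r$ to first order about $EG_r$. The remainder contributes $O(hN^{-3/2})=o(1/n)$ to the bias, so

$$E\frac{b_r}{G_r}=-\operatorname{Cov}(b_r,G_r)+o(n^{-1})=-\frac{\cos r^{4/5}}{8n}\int\tau K^2(\tau)\sin(f_r\tau)\,d\tau+o(n^{-1}),$$

where $f_r=\frac45(n/r)^{1/5}\in[\frac45,1]$. The integral is bounded away from zero, and the average of $\cos^2r^{4/5}$ over these $r$ tends to $1/2$. Thus $S^2$ is at least of order $n^{-2}$, whereas $h^4=n^{-16/5}$.

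**Small regressors.** Let $x_t=e^{-1/U_t}$ with $U_t$ i.i.d. uniform on $(0,1)$. The event $\max_{t\le n}U_t\le\epsilon$ shows that $E(\sum_tx_t^2)^{-1}\ge\epsilon^ne^{2/\epsilon}/n$ for all $\epsilon\in(0,1)$. By inequality (13) of the Appendix, $MASE=\infty$ for every $n$.

**Too few moments under dependence.** Let $u_t=\sum_{j\ge1}\varepsilon_{j,\lceil t/2^j\rceil}$. Here the $\varepsilon_{j,i}$ are independent, equal to $\pm4^j/j$ with probability $16^{-j}/2$ each, and zero otherwise. Then $\sigma^2=\sum j^{-2}$.

A past and a future at distance $m$ share at most one variable of each level $j$, and only when $2^j>m$. Deleting these variables from the future makes it independent of the past, and changes it with probability $O(m^{-4})$. Hence $\alpha(m)=O(m^{-4})$ and (A.7) holds.

Take the least $j$ with $2^j\ge2N+1$. Each estimate involves at most two variables of level $j$, with weights adding to one. Therefore $V\ge1/(2j^2)$, which is not $O(1/N)$.

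## APPENDIX

Throughout, $n$ is large and $A=A_\lambda$. The positive constants $c,C$ and all $O$ and $o$ terms are uniform over dates and seasons.

Call $r$ *interior* if $N<r\le n-N$. The other dates, the *boundary* dates, form a fraction $O(h)$ of the sample. Put $\tau_{rt}=(t-r)/N$. By (A.3), $0\le K_{rt}\le C/N$ and $\sum_tK_{rt}^2\le C/N$, and Riemann sums give

$$\kappa_{jr}:=\sum_tK_{rt}\tau_{rt}^j=\int_{-r/N}^{(n-r)/N}\tau^jK(\tau)d\tau+o(1),\qquad j=0,1,2.\tag{6}$$

Hence $1/3\le\kappa_{0r}\le2$ for all $r$. For interior $r$ we have $\kappa_{0r}\to1$, $\kappa_{2r}\to d_k$ and, by symmetry, $\kappa_{1r}=0$.

We use the inequality of Davydov (1968). If $U$ and $U'$ are measurable with respect to $\sigma$-fields whose strong mixing coefficient is $\alpha$, and $2<q\le\infty$, then

$$|\operatorname{Cov}(U,U')|\le12\,\alpha^{1-2/q}\|U\|_{L^q}\|U'\|_{L^q}.$$

For $q=2$, with $0^0=0$, it follows from Cauchy–Schwarz or from independence.

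Let $\zeta_t$ be any of $u_t$, $z_t$ or an entry of $x_tx_t^T$. By (M) and this inequality, $|\operatorname{Cov}(\zeta_t,\zeta_{t'})|\le\gamma_{|t-t'|}$ for a summable sequence $\gamma$. Since $2|w_tw_{t'}|\le w_t^2+w_{t'}^2$, any constants $w_t$ satisfy

$$\operatorname{Var}\Big(\sum_tw_t\zeta_t\Big)\le C\sum_tw_t^2.\tag{7}$$

**Lemma 1** *There are random variables $Z_r\ge\|G_r^{-1}\|$ with $EZ_r\le C$ and $\operatorname{Var}Z_r\le C/N$.*

**Proof:** We have $K\ge c$ on an interval $J\subset(0,1)$ and on $-J$. One of $r+NJ$ and $r-NJ$ lies in $[1,n]$. It contains $m\asymp N$ disjoint blocks of $\nu$ consecutive dates, starting at $t_1,\dots,t_m$. Thus $G_r\succeq(c/N)\sum_iz_{t_i}^{-1}I$. The harmonic mean is at most the arithmetic mean, so

$$\|G_r^{-1}\|\le\frac N{c\sum_iz_{t_i}^{-1}}\le\frac N{cm^2}\sum_{i=1}^mz_{t_i}=:Z_r .$$

Now apply (M) and (7). •

Write $\bar G=EG$, whose blocks are $\bar G_r=\kappa_{0r}M$. Put $\bar b=Eb$, $Q=(G+A)^{-1}$, $\bar Q=(\bar G+A)^{-1}$ and $D=Q-\bar Q$. On any season,

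$$\|\bar Q\|\le C,\qquad\|\bar Q-\bar G^{-1}\|\le C\ell,\qquad|\bar b|\le Ch,\qquad|A\beta|\le C\ell .$$

**Lemma 2** *With all matrices and vectors restricted to one season, and with $A=0$ allowed,*

$$E\|D\|^2\le\frac CN,\qquad E|Qb-\bar Q\bar b|^2\le\frac{Ch^2}N,\qquad E|\xi|^2\le\frac CN,\qquad E|D\xi|^2\le\frac C{N^2}.$$

**Proof:** Sums over $r$ run over the boundedly many dates of the season. Let

$$\eta=\|G-\bar G\|+h^{-1}|b-\bar b|+\sum_r|Z_r-EZ_r| .$$

Since $|\beta_t-\beta_r|\le Ch$ when $K_{rt}\ne0$, (7) and Lemma 1 give $E\eta^2\le C/N$. Since $Q\preceq G^{-1}$, both $\|Q\|$ and $\operatorname{tr}G$ are at most $C(1+\eta)$.

For $v=Qb$, Cauchy–Schwarz and $G\preceq Q^{-1}$ give

$$v^TQ^{-1}v=\sum_{r,t}K_{rt}(v_r^Tx_t)\,x_t^T(\beta_t-\beta_r)\le Ch\,(v^TQ^{-1}v)^{1/2}(\operatorname{tr}G)^{1/2}.$$

Hence $|Qb|^2\le\|Q\|\,v^TQ^{-1}v\le Ch^2(1+\eta)^2$. It follows that

$$\|D\|\le C\eta,\qquad|Qb-\bar Q\bar b|\le Ch\eta.\tag{8}$$

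Indeed, for $\eta\ge1$ this is the triangle inequality. For $\eta<1$ we have $\|Q\|\le C$, and we use $D=Q(\bar G-G)\bar Q$ and $Qb-\bar Q\bar b=Q(b-\bar b)+D\bar b$. This proves the first two bounds.

Now condition on the regressors, denoted by $x$. By (A.5) and (7), any vector $v$ that depends only on $x$ satisfies

$$E[(v^T\xi)^2\mid x]\le C\sum_{r,t}K_{rt}^2(v_r^Tx_t)^2\le\frac CN\,v^TGv .$$

Summing over the coordinate vectors and taking expectations gives the third bound. Summing over the columns of the symmetric matrix $D$ gives, by (8),

$$E[|D\xi|^2\mid x]\le\frac CN\operatorname{tr}(DQ^{-1}D)=\frac CN\operatorname{tr}\big(D(\bar G-G)\bar Q\big)\le\frac{C\eta^2}N,$$

and hence the fourth. •

**Proof of Theorem 1:**

*For (5):* On each season, (3) reads

$$\widehat\beta_\lambda-\beta=\bar Q(\bar b-A\beta)+\bar G^{-1}\xi+\big[(Qb-\bar Q\bar b)-DA\beta+D\xi+(\bar Q-\bar G^{-1})\xi\big].$$

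The first term is not random. By Lemma 2, the second has mean square $O(1/N)$, and the bracket has mean square at most $C(h^2+\ell^2+N^{-1})/N=o(1/N)$. Therefore

$$V(\widehat\beta_\lambda)=\frac1{np}\sum_{r=1}^n\kappa_{0r}^{-2}E|M^{-1}\xi_r|^2+o(N^{-1})=\frac1{np}\sum_{r\in\mathbb Z}E|M^{-1}\xi_r|^2+o(N^{-1}).$$

Here $\xi_r$ is defined by the same formula for all integers $r$. The second equality holds because $\kappa_{0r}\to1$ at interior dates, and the other $r$ contribute $O(N)$ nonzero terms of size $O(1/N)$.

The last sum equals $N^{-1}\sum_{t,t'}\phi_{t-t'}g_{tt'}$, where

$$\phi_j=\frac1N\sum_{i\in\mathbb Z}K\Big(\frac iN\Big)K\Big(\frac{i+j}N\Big),\qquad g_{tt'}=E(u_tu_{t'})\,E(x_t^TM^{-2}x_{t'}).$$

The $\phi_j$ are uniformly bounded and tend to $c_k$ for each fixed $j$, while $|g_{tt'}|\le C\gamma_{|t-t'|}$. By dominated convergence, $\sum_j\gamma_{|j|}|\phi_j-c_k|\to0$. Also $n^{-1}\sum_{t,t'}g_{tt'}=\operatorname{tr}(M^{-1}\Omega_nM^{-1})$, which shows that $\Omega_n$ is bounded. Thus

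$$V(\widehat\beta_\lambda)=\frac{c_k}{Np}\operatorname{tr}(M^{-1}\Omega_nM^{-1})+o(N^{-1}).$$

This is (5), since $\|\mathcal M_\lambda-\mathcal M^{-1}\|\le C\ell$.

*For (4):* Work again on one season. We have $E(Q\xi)=0$ by (A.5), and $Qb=G^{-1}b-QAG^{-1}b$. Lemma 2, used with and without the penalty, gives $EQ=\bar G^{-1}+o(1)$ and, by Cauchy–Schwarz, $E|QAG^{-1}b|\le C\ell h$. So (3) yields

$$E\widehat\beta_{\lambda r}-\beta_r=E(G_r^{-1}b_r)-\kappa_{0r}^{-1}M^{-1}(A\beta)_r+o(a).\tag{9}$$

Let $w_t$ be nonrandom vectors with $|w_t|\le L$ whenever $K_{rt}\neq0$, and let $\bar w=\kappa_{0r}^{-1}\sum_tK_{rt}w_t$. The vector $W=\sum_tK_{rt}x_tx_t^T(w_t-\bar w)$ has mean zero, and $E|W|^2\le CL^2/N$ by (7). Hence, by Lemma 2 with $A=0$,

$$E\Big[G_r^{-1}\sum_tK_{rt}x_tx_t^Tw_t\Big]=\bar w+E[(G_r^{-1}-\bar G_r^{-1})W]=\bar w+O(L/N).\tag{10}$$

Write $\beta'_r=\beta'(r/n)$ and $\beta''_r=\beta''(r/n)$. For $|\tau_{rt}|\le1$, Taylor's formula gives

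$$\beta_t-\beta_r=h\tau_{rt}\beta'_r+h^2\big(\tfrac12\tau_{rt}^2\beta''_r+o(1)\big).$$

Applying (10) to these two terms separately, we obtain

$$E(G_r^{-1}b_r)=\theta_r+e_r+\frac{h^2\kappa_{2r}}{2\kappa_{0r}}\beta''_r+o(h^2),\qquad\theta_r=h\frac{\kappa_{1r}}{\kappa_{0r}}\beta'_r,\quad|e_r|\le\frac{Ch|\beta'_r|}N,\tag{11}$$

where $e_r$ is the error in (10) for the linear term.

Let $|v|_n^2=(np)^{-1}|v|^2$ and $\mu=\mathcal M^{-1}(\tfrac12d_kh^2\mathcal S-A\beta)$, so that $|\mu_r|\le Ca$. By (9) and (11), the bias at $r$ differs from $\mu_r+\theta_r+e_r$ by $o(a)$ at interior dates and by $O(a)$ at boundary dates. Thus

$$|E\widehat\beta_\lambda-\beta-\mu-\theta-e|_n=o(a).$$

The vector $\theta$ vanishes at interior dates, and at boundary dates $\beta'_r$ is within $Ch$ of $\beta'(0)$ or $\beta'(1)$. If $B>0$, (6) and a Riemann sum give $|\theta|_n^2\sim Bh^3$. If $B=0$, then $|\theta|_n^2=O(h^5)$. In both cases

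$$|\theta|_n^2=Bh^3+o(\delta^2),\qquad(np)^{-1}|\mu^T\theta|\le Cah^{1/2}|\theta|_n=o(\delta^2).$$

Consequently

$$S^2(\widehat\beta_\lambda)=|\mu|_n^2+Bh^3+o(\delta^2)+O(\delta|e|_n+|e|_n^2).\tag{12}$$

Replacing $\mathcal M^{-1}$ by $\mathcal M_\lambda$ in $\mu$ changes $|\mu|_n^2$ by $O(\ell a^2)$. Expanding the square then gives the first line of (4). Since $|e|_n\le Ch/N=C/n$, (4) follows.

*For the last assertion:* By (12) it suffices to show $|e|_n=o(\delta)$. This is clear if $na\to\infty$. Suppose instead that the regressors are reversible. For interior $r$, reflecting the regressors about $r$ preserves $G_r$ and changes the sign of $\sum_tK_{rt}\tau_{rt}x_tx_t^T$. Hence $e_r=0$. At boundary dates $|\beta'_r|\le C(B^{1/2}+h)$, so

$$|e|_n\le Ch^{3/2}(B^{1/2}+h)/N\le C\delta/N=o(\delta).\qquad\bullet$$

**Proof of Corollaries 1 and 2:** The first line of (4) is $O(a^2)$, and $\delta=a$ when $B=0$. Uncorrelated errors give $\Omega_n=\sigma^2M$. This proves Corollary 1. At the rates of Corollary 2, $a^2$ and $(nh)^{-1}$ are of order $n^{-4/5}$. So $MASE=O(n^{-4/5})$ if $B=0$, and $MASE\sim Bh^3\asymp n^{-3/5}$ otherwise. •

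**Proof of Proposition 1:** Let $x$ be the $n\times p$ design matrix and $y$ the vector of responses. Write $\widehat\beta_{\lambda r}=Hy$, where $H$ depends only on $x$. If $y=xv$, the constant path $v$ makes the criterion (2) zero. Hence $Hx=I_p$, and

$$HH^T\succeq Hx(x^Tx)^{-1}x^TH^T=(x^Tx)^{-1},$$

as in the Gauss–Markov theorem. Conditioning on $x$ gives

$$E|\widehat\beta_{\lambda r}-\beta_r|^2\ge\sigma^2E\operatorname{tr}(HH^T)\ge\sigma^2E\|(x^Tx)^{-1}\|.\tag{13}$$

Suppose the left side is finite for some $n$, and take $\nu=2n$. The two halves of a block give independent copies $z',z''$ of $\|(x^Tx)^{-1}\|$ with $z_t\le\min(z',z'')$. Therefore $Ez_t^2\le Ez'\,Ez''<\infty$. The rest of (M) with $q=2$ follows from (A.6), $\sigma^2<\infty$ and independence. •
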